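# On the identifiability of causal models from two auxiliary environments without faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single distribution does not determine the causal graph of a nonlinear structural causal model. Two auxiliary environments with invariant mechanisms are known to help, but the existing guarantees assume some form of faithfulness, which restricts the unknown mechanisms. We prove that two auxiliary environments identify *every* acyclic invertible model, graph and mechanisms alike, under an explicit condition on the noise. The condition asks that the log-density ratios of each noise term have a common stationary point, and that adjacent variables have non-proportional curvatures at such points. This removes both faithfulness and Gaussianity from the theorem of Montagna (2026). One auxiliary environment is not enough in this setting. For noise without stationary points, we show that four linearly independent shifts identify every model of any size, and that three do not.

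## 1 Introduction

Predicting the effect of an intervention requires knowing which variables cause which. Observational data cannot settle this alone, since a smooth positive density can be generated by an invertible structural causal model (SCM) in any order of the variables. One remedy is to observe several *environments* that share the causal mechanisms and differ in the distribution of the noise.

Two kinds of guarantees are available for general nonlinear mechanisms. Those inherited from independent component analysis (ICA) hold for all invertible mechanisms, but the number of environments grows with the number of variables (Hyvärinen & Morioka, 2016; Hyvärinen et al., 2019; Reizinger et al., 2023). Those of Montagna (2026) and Montagna & Locatello (2026) use two auxiliary environments, but cover only mechanisms that satisfy a faithfulness condition. For instance, the first excludes $X_2:=X_1^2+S_2$ when $X_1$ is a centred Gaussian.

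We obtain both advantages at once. Earlier proofs with two auxiliary environments derive a signature of each edge and assume that it does not vanish. We instead solve the functional equation that a reversed edge must satisfy, and find that it has only trivial solutions.

Our main result is the following.

> Under explicit conditions on the noise, which need not be Gaussian, two auxiliary environments identify the graph and the mechanisms of **every** acyclic invertible SCM. No faithfulness or genericity is assumed (Theorem 1).

In addition:

- We show that two is the optimal number, even for Gaussian noise and faithful mechanisms. For Gaussian noise whose variances increase, our variability condition is also necessary (Proposition 1, Corollary 1).
- We give a second condition, which covers shifts in location and needs four auxiliary environments. The number four cannot be lowered (Theorem 2, Proposition 2).

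**Main related works.** Theorem 1 strictly contains the main theorem of Montagna (2026). Montagna & Locatello (2026) already removed Gaussianity and identified the mechanisms, under faithfulness and variability assumptions that both involve the mechanisms. Our advance over their work is to eliminate such assumptions. Appendix B gives a detailed comparison and credits the techniques we borrow.

## 2 Preliminaries

We recall the model and its ICA form, then define environments and identifiability.

### 2.1 Structural causal models and ICA

The variables $\mathbf X\in\mathbb R^d$ are generated by
$$X_i:=F_i(\mathbf X_{\mathrm{PA}_i},S_i),\qquad i=1,\dots,d,$$
where $\mathrm{PA}_i$ is the parent set of $i$ in a directed acyclic graph $\mathcal G$ and the sources $S_i$ are independent. Recursive substitution gives $\mathbf X=\mathbf f(\mathbf S)$. The *mixing function* $\mathbf f$ is triangular in any causal order.

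We write $\mathbf g=\mathbf f^{-1}$. As usual, $j\to i$ is an edge when the mechanism of $i$ depends on $x_j$ somewhere, that is, when $\partial_jg_i\not\equiv0$. The Jacobian $J_{\mathbf g}$ is *faithful at a point* if $\partial_jg_i\neq0$ there for every edge $j\to i$.

**Notational remarks.** For functions of two variables, subscripts $x,y$ denote partial derivatives. The exterior product $v\wedge w$ of two vectors vanishes exactly when they are linearly dependent. A *stationary point* of a curve $\gamma$ is a $t$ with $\gamma'(t)=0$.

### 2.2 Environments and identifiability

There is a base environment $e=0$ and there are $k$ auxiliary environments $e=1,\dots,k$. All share $\mathbf f$. In environment $e$ the sources have density $\prod_ip_i^e(s_i)$. The *shift curve* of source $i$ is
$$\gamma_i(t):=\Big(\log\frac{p_i^e(t)}{p_i^0(t)}\Big)_{e=1}^k\in\mathbb R^k .$$

**Definition 1 (Identifiability).** An *alternative model* is an acyclic SCM with mixing function $\widehat{\mathbf f}$ and independent sources that gives the same distribution of $\mathbf X$ in every environment. The true model is *identifiable* if, for every alternative model, the $i$-th component of $\mathbf h:=\widehat{\mathbf f}^{-1}\circ\mathbf f$ depends only on $s_i$, for all $i$.

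In this case $J_{\mathbf h}$ is diagonal everywhere, so the two models have the same graph. Their mechanisms differ only by a reparametrization of each source, so they also give the same counterfactuals.

> **Problem definition.** Find conditions on a constant number of noise distributions under which all mechanisms are identifiable.

## 3 Theory

We use three assumptions. Only the first is imposed on alternative models.

**Assumption 1 (Invertibility).** $\mathbf f$ is a $C^1$ diffeomorphism of $\mathbb R^d$, and the source densities are positive and $C^2$.

**Assumption 2 (Stationary points).** Every shift curve has at least one stationary point.

**Assumption 3 (Sufficient variability).** For every edge $j\to i$, and all stationary points $t$ of $\gamma_j$ and $t'$ of $\gamma_i$, we have $\gamma_j''(t)\wedge\gamma_i''(t')\ne0$.

**Discussion on Assumptions 1–3.** Assumption 2 holds whenever a source is rescaled about a mode, or is symmetric about the same centre in all environments. Assumption 3 can be met with $k=2$ for any $d$. If it holds for all pairs of sources, it makes no reference to the graph either.

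Montagna (2026) treats Gaussian sources $\mathcal N(\mu_i,\sigma_i^2)$ rescaled by factors $\lambda_i^e$, with the means kept fixed in the proof. There
$$\gamma_i(t)=\tfrac12(t-\mu_i)^2w_i+\text{const},\qquad w_i:=\sigma_i^{-2}\big(1-(\lambda_i^e)^{-2}\big)_{e=1}^k.\tag{1}$$
That theorem sums the entries of $w_i$ over two groups of environments, and requires nonzero sums with pairwise distinct ratios. This makes the $w_i$ pairwise linearly independent, so Assumptions 2 and 3 hold. It also requires $J_{\mathbf g}$ to be faithful at $\mathbf f(\boldsymbol\mu)$, which we do not.

### 3.1 Identifiability from the rigidity of two-variable slices

Since $\mathbf f$ is a triangular diffeomorphism, each map $x_i\mapsto g_i(\mathbf x)$ is a diffeomorphism of $\mathbb R$. We *normalize* each source by changing its sign if necessary and applying its base distribution function. Then $\partial_ig_i>0$, the map $x_i\mapsto g_i(\mathbf x)$ is onto $(0,1)$, and the density of $\mathbf X$ in environment $e$ is
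$$p^e(\mathbf x)=\prod_{i=1}^d\exp\big(\gamma_i^e(g_i(\mathbf x))\big)\,\partial_ig_i(\mathbf x),\qquad\gamma_i^0:=0.\tag{2}$$
Normalization only reparametrizes the shift curves, so it preserves our assumptions on them.

Suppose that $y$ is the last variable of one model and $x$ is the last variable of another. Freezing the remaining variables in (2) leads to the following object.

**Definition 2 (Reversible pair).** A *reversible pair* consists of $C^1$ functions $s,u:\mathbb R^2\to(0,1)$, positive continuous functions $a,b$ on $\mathbb R$, $C^1$ curves $\alpha,\beta:\mathbb R\to\mathbb R^k$, and $C^2$ curves $\gamma,\eta:(0,1)\to\mathbb R^k$. We require that $s_y,u_x>0$, that every $s(x,\cdot)$ and every $u(\cdot,y)$ is onto $(0,1)$, and that
$$a(x)\,s_y=b(y)\,u_x,\tag{3}$$
$$\alpha(x)+\gamma(s)=\beta(y)+\eta(u).\tag{4}$$
The pair is *integrable* if $\int a<\infty$, and *trivial* if $s_x\equiv0$. A *crossing* is a point $(x,y)$ where $s$ is a stationary point of $\gamma$ and $u$ is a stationary point of $\eta$.

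Here $s$ is the noise of $y$ in the first model and $u$ is the noise of $x$ in the second. Equation (3) matches the base densities, and (4) matches the density ratios.

**Lemma 1.** Consider a reversible pair with at least one crossing. Suppose that $\gamma''(s_0)\wedge\eta''(u_0)\neq0$ for all stationary points $s_0$ of $\gamma$ and $u_0$ of $\eta$. Then:

1. $s_x=u_y=0$ near every crossing;
2. if the pair is integrable, it is trivial.

The proof is in Appendix C.1. Its main work is to pass from the local statement to the global one without analyticity. We can now state the main theorem.

**Theorem 1.** Every acyclic SCM satisfying Assumptions 1–3 is identifiable. In particular, its causal graph is determined by the distributions of $\mathbf X$ in the environments.

*Proof sketch (full proof in Appendix C.3).* Let $j$ be a sink of the alternative model and $n$ the last node of the true model. Each value of the other variables gives a reversible pair in $(x_j,x_n)$. Some of these slices contain a crossing. By Lemma 1, the set of such slices is open and closed, and all of them are trivial. Hence $j\to n$ is not an edge. We marginalize $X_n$ and repeat, until $j$ is shown to be a true sink with the same mechanism in both models. Induction on $d$ completes the proof. ∎

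**Optimality of two auxiliary environments.** When two sources have locally proportional shifts, some mechanisms are not identifiable.

**Proposition 1.** Let the source densities be smooth and positive, and let $i\neq j$. Suppose that near stationary points $t_i$ and $t_j$ we have $\gamma_i=wT_i+\text{const}$ and $\gamma_j=wT_j+\text{const}$, for a vector $w\neq0$ and scalar functions with $T_i''(t_i),T_j''(t_j)>0$. Then there are two smooth invertible models with these source distributions, one with the single edge $i\to j$ and one with the single edge $j\to i$, that agree in every environment. Both Jacobians are faithful at the points with $s_i=t_i$ and $s_j=t_j$.

Take $k=1$ and $d\ge3$, and suppose that each shift curve has a stationary point with nonzero second derivative. Two of these derivatives have the same sign, so Proposition 1 applies. Thus no single auxiliary environment of this kind identifies all mechanisms, or even all faithful ones.

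**Corollary 1.** Consider the Gaussian rescalings (1), with all $w_i\ne0$. If $w_j\wedge w_i\neq0$ along every edge, the model is identifiable. If all $\lambda_i^e\ge1$, then all acyclic invertible models with these sources are identifiable if and only if the $w_i$ are pairwise linearly independent.

*Proof.* Sufficiency is Theorem 1. When all $\lambda_i^e\geq 1$, the $w_i$ have nonnegative entries. Two dependent ones are then positive multiples of each other, and Proposition 1 applies. ∎

**Theorem 1 beyond stationary points.** Shifts in location usually violate Assumption 2. A constant number of environments still suffices if each source changes in enough independent ways.

**Assumption 4 (Four-dimensional variability).** For every node $i$ that has a parent, and every nonempty open interval $I$, the vectors $\gamma_i'(t)$, $t\in I$, span a space of dimension at least four.

**Theorem 2.** Let Assumption 1 hold with $C^4$ mixing functions and densities, in the true and alternative models. Then every acyclic SCM satisfying Assumption 4 is identifiable.

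Assumption 4 can be met with $k=4$ for any $d$. It allows all sources to undergo the same shifts, and it asks nothing of the roots.

**Proposition 2.** Theorem 2 is false, already for $d=2$, if "four" is replaced by "three" in Assumption 4. Theorem 1 is false if Assumption 2 is deleted.

## 4 Examples

We verify the assumptions in concrete cases.

**Rescaling non-Gaussian noise.** Let $p_i^0=e^{\ell_i}$ with $\ell_i'(0)=0\neq\ell_i''(0)$. Multiply source $i$ by $\lambda_i^e>0$ in environments $e=1,2$. Then $0$ is a stationary point, and
$$\gamma_i''(0)=\ell_i''(0)\big((\lambda_i^e)^{-2}-1\big)_{e=1,2}.$$
Put $q_i(t)=t\ell_i'(t)$. A point $t\neq0$ is stationary exactly when $q_i(t/\lambda_i^1)=q_i(t)=q_i(t/\lambda_i^2)$.

For logistic and Student noise, including Cauchy noise, $q_i$ is strictly monotone on each half-line. A rescaled source then has no other stationary point, and the condition on the $\lambda_i^e$ is the same as in the Gaussian case.

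For any real-analytic $\ell_i$ and any $\lambda_i^1\ne1$, the first equation has countably many solutions. Each nonzero solution excludes countably many values of $\lambda_i^2$. Hence almost every choice of two rescalings identifies all graphs and all mechanisms simultaneously.

**Shifts in location.** Translate Student sources by four distinct nonzero numbers $m_1,\dots,m_4$, and put $m_0=0$. The five scores $\ell_i'(t-m_e)$ are rational functions with distinct poles, so they are linearly independent on every interval. Assumption 4 follows.

**An unfaithful model.** Consider
$$X_1:=S_1,\qquad X_2:=X_1^2+S_2,\qquad X_3:=X_2-X_1^2+S_3,$$
with centred sources. The Jacobian at the mean misses two of the three edges. Moreover, $X_1$ and $X_3$ are adjacent but independent in every environment. So the faithfulness assumptions of both Montagna (2026) and Montagna & Locatello (2026) fail. With either family of shifts above, this model is identifiable among all acyclic invertible models of the stated smoothness.

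## 5 Conclusion

With suitable noise shifts, acyclicity and invertibility are the only properties of the mechanisms needed for identification from a constant number of environments. Two auxiliary environments suffice when the shift curves have stationary points with different curvatures. Four suffice when the shifts are linearly independent on every interval. Neither number can be lowered in its setting. A natural next step is to classify all noise distributions for which two auxiliary environments leave some mechanism unidentified.

## A Limitations

Our results concern population distributions, and we give no estimator or finite-sample bound. We assume that there are no latent confounders. Assumptions 2–4 are sufficient conditions, sharp only in the senses of Corollary 1 and Propositions 1–2. In particular, we do not decide the Gaussian case in which two vectors $w_i$ point in opposite directions.

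## B Related works

**Multiple environments for causal discovery.** Rothenhäusler et al. (2015) identify linear models from three environments under a condition on variance ratios. Montagna (2026) extends this type of condition to nonlinear Gaussian models by comparing Hessians at the mean, and observes that other common critical points of the densities could serve as well. Our Assumption 2 and our second-order comparison in Appendix C.3 develop that observation. An argument at a single point needs faithfulness at that point, and Lemma 1 is what replaces it.

Montagna & Locatello (2026) use ratios of score differences. They assume faithfulness, in the sense of d-separation, for systems that include these ratios as variables. They also assume non-collinearity of the observed score differences and their derivatives. Both conditions depend on $\mathbf f$. They need no stationary point, so their theorem is not a special case of Theorem 1. Proposition 2 shows that some restriction on the noise is unavoidable once conditions on $\mathbf f$ are dropped.

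Jalaldoust et al. (2025) give necessary conditions for a parent set in the same model class. Recovering invertible mechanisms from a known graph is well understood (Nasr-Esfahany et al., 2023).

**Techniques.** Reducing a multivariate problem to a bivariate one by conditioning goes back to Peters et al. (2011). Treating fixed points of an area-preserving map as critical points of a generating function is classical (Arnold, 1989, Appendix 9). The elimination in Lemma 2 is Abel's method, and reproduces the fact that a planar 4-web has rank at most three (Blaschke & Bol, 1938). Proposition 1 adapts the measure-preserving constructions of Hyvärinen & Pajunen (1999) and Buchholz et al. (2023). Proposition 2 is a causal reading of the independence property of Matsumoto & Yor (2001); Sasada & Uozumi (2022) survey related maps.

## C Proofs of the theoretical results

### C.1 Proof of Lemma 1

Definition 2 is symmetric under exchanging $(x,u,a,\alpha,\eta)$ with $(y,s,b,\beta,\gamma)$. Integrability is symmetric too, since (3) gives $\int a=\int b$. Each statement below therefore has a *mirror* version. Differentiating (4) gives
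$$\eta'(u)u_x=\alpha'(x)+\gamma'(s)s_x,\qquad\gamma'(s)s_y=\beta'(y)+\eta'(u)u_y.\tag{5}$$

Both curves have stationary points, so by hypothesis their second derivatives are nonzero at all of them. Hence stationary points are isolated, and the tangent line extends continuously through each of them, in the direction of the second derivative. We can therefore write
$$\gamma'=\varphi\,\tau,\qquad\eta'=\psi\,\nu,$$
with continuous unit vector fields $\tau,\nu$ and continuous scalar functions $\varphi,\psi$.

We need two facts about a point $(x_1,y_1)$ at which $\tau(s)\wedge\nu(u)\ne0$. Let $s_1,u_1$ be the values of $s,u$ there.

**(F1)** *If $\alpha'(x_1)=0$, then $u(x_1,\cdot)$ is constant near $y_1$.*

On the line $x=x_1$, (5) reads $\psi(u)u_x\nu(u)=\varphi(s)s_x\tau(s)$. So $\psi(u)=0$ near $y_1$, and the zeros of $\psi$ are isolated.

**(F2)** *Let $\gamma(t)-\gamma(t')=\eta(r)-\eta(r')$, with $t,t'$ close enough to $s_1$ and $r,r'$ close enough to $u_1$. Suppose that no stationary point lies strictly between $t$ and $t'$, or strictly between $r$ and $r'$. Then $t=t'$ and $r=r'$.*

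The left side is $\int_{t'}^t\varphi$ times a weighted average of $\tau$. The right side is $\int_{r'}^r\psi$ times a weighted average of $\nu$. The two averages are linearly independent, so both integrals vanish. The integrands have constant sign, which proves the claim.

**Step 1: near a crossing.** Let $(x_0,y_0)$ be a crossing, with values $s_0,u_0$. By (5), $\alpha'(x_0)=\beta'(y_0)=0$. By (F1) and its mirror, $u(x_0,y)=u_0$ and $s(x,y_0)=s_0$ nearby.

By (4), $\eta(u)-\gamma(s)$ is a function of $x$ plus a function of $y$. Evaluating it at $(x,y)$, $(x,y_0)$, $(x_0,y)$ and $(x_0,y_0)$ gives
$$\gamma(s(x,y))-\gamma(s(x_0,y))=\eta(u(x,y))-\eta(u(x,y_0)).$$
Both $u(x,y)-u_0$ and $u(x,y_0)-u_0$ have the sign of $x-x_0$, and the mirror statement holds for $s$. So (F2) gives $u(x,y)=u(x,y_0)$ and $s(x,y)=s(x_0,y)$. This proves part 1.

**Step 2: coordinates.** Now assume integrability. Replace $x$ and $y$ by the distribution functions of the densities proportional to $a$ and $b$. In these *square coordinates* the domain is $(0,1)^2$, and (3) becomes
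$$s_y=u_x.\tag{6}$$
Call a point *fixed* if $u=x$ and $s=y$ there. We will show that all points are fixed.

Choose a crossing. By Step 1 and (6), near it we have $u=u_0+\kappa(x-x_0)$ and $s=s_0+\kappa(y-y_0)$, for one constant $\kappa>0$. In Steps 3–5 we use these two affine expressions as the coordinates $x,y$. This preserves (6). The domain becomes $I\times J$, where both intervals have length $\kappa$. The crossing is now $(x_0,y_0)=(u_0,s_0)$, and all points near it are fixed.

By (4), after subtracting the same constant from $\alpha$ and $\beta$, we have $\alpha=\eta$ near $x_0$ and $\beta=\gamma$ near $y_0$. Steps 3–5 prove that
$$I=J=(0,1),\qquad\alpha=\eta,\qquad\beta=\gamma.\tag{7}$$

**Step 3: a vertical segment.** Let $J_1$ be the connected component of $\{t\in(0,1):\tau(t)\wedge\nu(x_0)\ne0\}$ that contains $y_0$. *We claim that $J_1\subset J$, that $\{x_0\}\times J_1$ is fixed, and hence that $\beta=\gamma$ on $J_1$.*

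Consider the set of $y\in J\cap J_1$ such that a whole neighbourhood of $(x_0,y)$ is fixed. It is open and nonempty. Let $y_1\in J\cap J_1$ be a limit point, so that $(x_0,y_1)$ is fixed. There are two cases.

- If $y_1$ is stationary for $\gamma$, then $(x_0,y_1)$ is a crossing. By Step 1 and (6), $u$ and $s$ are affine near it. They equal $x$ and $y$ on an open subset, hence on a neighbourhood.
- Otherwise, (F1) gives $u(x_0,y)=x_0$ near $y_1$, so $u(x,y)$ and $x$ lie on the same side of $x_0$. Subtract (4) at $(x_0,y)$ from (4) at $(x,y)$. Since $\alpha=\eta$ near $x_0$, we obtain $\gamma(s)-\gamma(s(x_0,y))=\eta(u)-\eta(x)$. By (F2), $u=x$ and $s=s(x_0,y)$ near $(x_0,y_1)$. Then $s_y=1$ by (6), so $s=y$.

The set is therefore all of $J\cap J_1$. If an endpoint of $J$ belonged to $J_1$, then $s(x_0,y)=y$ would tend there to an interior point of $(0,1)$. This is impossible, because $s(x_0,\cdot)$ is increasing and onto. The claim follows.

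**Step 4: a horizontal strip.** Call an open interval $J'\subset J_1$ *bending* if $\gamma'\wedge\gamma''\neq0$ on $J'$ and no two tangents of $\gamma$ on $J'$ are parallel. Every open subinterval of $J_1$ on which $\tau$ is not constant contains a bending interval. Indeed, it contains a point with $\gamma'\wedge\gamma''\ne0$, and a short interval around that point is bending.

*We claim that $I\times J'$ is fixed for every bending $J'$.* Since $u(\cdot,y)$ is onto $(0,1)$, this gives $I=(0,1)$, and then $\alpha=\eta$ by (4).

The set of $x\in I$ such that $\{x\}\times J'$ is fixed is closed in $I$ and contains $x_0$. We show that it is open. Let $x_1$ belong to it. Choose distinct $y_1,y_2\in J'$ with $\gamma'(y_m)\wedge\nu(x_1)\ne0$ for $m=1,2$, and put
$$\delta_m(x)=u(x,y_m)-x,\qquad\sigma_m(x)=s(x,y_m)-y_m.$$
These functions vanish at $x_1$. Subtracting (4) at the two heights, and using $\beta=\gamma$ on $J'$, gives
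$$[\gamma(y_1+\sigma_1)-\gamma(y_1)]-[\gamma(y_2+\sigma_2)-\gamma(y_2)]=\eta(x+\delta_1)-\eta(x+\delta_2).$$
Since $\gamma'(y_1)$ and $\gamma'(y_2)$ are independent, $|\sigma_1|+|\sigma_2|\le C(|\delta_1|+|\delta_2|)$ near $x_1$.

Next, take the exterior product of the second equation of (5) with $\nu(u)$. At $(x,y_m)$ this gives
$$(s_y-1)\,\gamma'(s)\wedge\nu(u)=\big(\gamma'(y_m)-\gamma'(s)\big)\wedge\nu(u).$$
Hence, by (6), $|\delta_m'|=|s_y-1|\le C'|\sigma_m|$ near $x_1$. Grönwall's inequality gives $\delta_m=\sigma_m=0$ near $x_1$. In particular, $\alpha=\eta$ near $x_1$.

It remains to pass from two heights to all of $J'$. Take $x\neq x_1$ close to $x_1$, so that $\gamma'(y_1)\wedge\eta'(x)\ne0$. On $\{x\}\times J'$, equation (4) reads $(s-y)P=(u-x)Q$, where
$$P=\int_0^1\gamma'(y+\theta(s-y))\,d\theta,\qquad Q=\int_0^1\eta'(x+\theta(u-x))\,d\theta.$$
So a point is fixed whenever $P\wedge Q\neq0$. At a fixed point, $P\wedge Q=\gamma'(y)\wedge\eta'(x)$, and this vanishes for at most one height $y_*\in J'$. The fixed heights thus form a closed subset of $J'$ that contains $y_1$ and is open away from $y_*$.

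If $y_*$ exists, all heights on the side of $y_*$ containing $y_1$ are fixed. Since $s$ and $u$ are differentiable, $s-y$ and $u-x$ are then $o(|y-y_*|)$ on both sides. Therefore
$$P\wedge Q=(y-y_*)\,\gamma''(y_*)\wedge\eta'(x)+o(|y-y_*|).$$
The leading coefficient is nonzero, because $\eta'(x)$ is a nonzero multiple of $\gamma'(y_*)$. So the heights near $y_*$ are fixed too. By connectedness $\{x\}\times J'$ is fixed, which proves the claim.

If neither $\tau$ nor $\nu$ is constant, (7) now follows. Indeed, $\tau$ is then not constant on $J_1$, since otherwise $J_1$ would be closed in $(0,1)$ and hence equal to it. So Step 4 applies, and so does its mirror.

**Step 5: straight curves.** We prove (7) when $\tau$ is constant. The case of constant $\nu$ is its mirror.

Here $J_1=(0,1)$. By Step 3 and injectivity of $s(x_0,\cdot)$, we have $J=(0,1)$, $\kappa=1$, $\beta=\gamma$ and $u(x_0,\cdot)=x_0$. By (6),
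$$\int_0^1u(x,y)\,dy=x_0+\int_{x_0}^x\!\int_0^1s_y\,dy\,dx'=x.\tag{8}$$
Hence $I\subset(0,1)$, and equality holds because $I$ has length one.

Let $\Pi$ be the orthogonal projection onto $\tau^\perp$. By (5),
$$\Pi\eta'(u)\,u_x=\Pi\alpha'(x),\qquad\Pi\eta'(u)\,u_y=0.$$
The open set $O=\{x:\Pi\alpha'(x)\neq0\}$ contains a punctured neighbourhood of $x_0$. For $x\in O$ we have $u_y=0$, so $u=x$ by (8). Then $s_y=1$, so $s=y$. By continuity, $\overline O\times(0,1)$ is fixed and $\alpha=\eta$ on $\overline O$, where the closure is taken in $(0,1)$.

Let $K$ be a component of $(0,1)\setminus\overline O$. Its endpoints lie in $\overline O\cup\{0,1\}$, and at least one lies in $\overline O$. So every $u(\cdot,y)$ maps $K$ onto $K$. It follows that $\Pi\alpha'=\Pi\eta'=0$ on $K$, and hence $\Pi\alpha=\Pi\eta$ on $K$. It remains to compare $\bar\alpha=\tau\cdot\alpha$ and $\bar\eta=\tau\cdot\eta$.

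The curve $\eta$ has no stationary point in $K$, since its second derivative there would be parallel to $\tau$, hence to $\gamma''(y_0)$. So $\bar\eta'$ has a constant nonzero sign on $K$. For $x\in K$, choose $y$ with $s(x,y)=y_0$. Then (5) gives $\alpha'(x)=\eta'(u)u_x$, so $\bar\alpha'$ has the same sign.

The map
$$h:(x,s)\longmapsto(u,y)\tag{9}$$
is a $C^1$ diffeomorphism of the square with Jacobian determinant $u_x/s_y=1$. It preserves $K\times(0,1)$. Let $(X,S)$ be uniform on this rectangle. By (4), the variables $\bar\alpha(X)+\tau\cdot\gamma(S)$ and $\bar\eta(X)+\tau\cdot\gamma(S)$ have the same law. The characteristic function of $\tau\cdot\gamma(S)$ is nonzero near $0$, so those of $\bar\alpha(X)$ and $\bar\eta(X)$ agree near $0$.

These two variables are both bounded above or both bounded below, by their common value at an endpoint of $K$ in $\overline O$. Their characteristic functions therefore extend continuously to the same closed half-plane, and holomorphically to its interior. By the reflection principle and the identity theorem, they coincide. So $\bar\alpha(X)$ and $\bar\eta(X)$ have the same law. Both functions are continuous and strictly monotone in the same direction, so $\bar\alpha=\bar\eta$ on $K$. This proves (7).

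**Step 6: a maximum principle.** By (7), the affine change of Step 2 was the identity. The crossing was arbitrary. So, in square coordinates, every crossing is fixed, and Steps 3–4 apply at each of them. Define
$$W(x,y)=\int_0^x\!\int_0^ys_y\,dy'\,dx'-xy.$$
This function is continuous on the closed square and zero on its boundary. By (6), $\nabla W=(s-y,\,u-x)$. The critical points of $W$ are thus the fixed points, which are also the fixed points of the map $h$ in (9).

The function $W$ vanishes on every fixed horizontal line. It also vanishes on the segment $\{x_0\}\times J_1$ of every crossing. Indeed, this segment is fixed, and it either reaches the boundary (if $\tau$ is constant) or meets a fixed horizontal line (by Step 4).

For $c\in\mathbb R^k$, put $H_c(x,y)=c\cdot(\eta(x)+\gamma(y))$. By (4) and (7), $H_c\circ h=H_c$. Since $h$ has Jacobian determinant one, it preserves the $C^1$ Hamiltonian vector field
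$$V_c=\big(c\cdot\gamma'(y),\,-c\cdot\eta'(x)\big).$$
By uniqueness of trajectories, the trajectory of $V_c$ through a fixed point consists of fixed points. So $W$ is constant along it.

Suppose that $W\not\equiv0$. Let $M$ be a connected component of the set where $|W|$ is maximal. It is a compact subset of the open square and is invariant under every $V_c$. At a highest point $(x_0,y_+)$ of $M$, the vertical component of every $V_c$ vanishes, so $\eta'(x_0)=0$. Likewise, a rightmost point of $M$ has a height $y_0\le y_+$ with $\gamma'(y_0)=0$.

The point $(x_0,y_0)$ is a crossing. To see this, choose $y$ with $s(x_0,y)=y_0$. By (5) and (7), $\eta'(u)=0$ at $(x_0,y)$. So this point is a crossing, hence fixed, and $y=y_0$.

Take the interval $J_1$ of this crossing. If $y_+\in J_1$, then $W(x_0,y_+)=0$, a contradiction. Otherwise $J_1$ has an upper endpoint $\bar y\le y_+$, and $\tau$ is not constant on $(y_0,\bar y)$. Step 4 then gives a fixed horizontal line strictly between the heights $y_0$ and $y_+$. The connected set $M$ meets this line, on which $W=0$. This is again a contradiction.

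Hence $W\equiv0$, so $s=y$ everywhere and the pair is trivial. ∎

### C.2 Rigidity under four-dimensional variability

**Lemma 2.** Consider an integrable reversible pair in which $s,u,\gamma,\eta$ are $C^4$. If the values of $\gamma'$ on every nonempty open interval span at least four dimensions, the pair is trivial.

*Proof.* Put $\Delta=u_xs_y-u_ys_x$. We first show that $\Delta=0$ wherever $s_x\ne0$.

Otherwise there is an open set on which $s_x\ne0$ and $(s,u)$ are coordinates. Applying $\partial_x\partial_y$ to $\gamma(s)-\eta(u)=\beta(y)-\alpha(x)$ gives
$$s_xs_y\,\gamma''(s)+s_{xy}\,\gamma'(s)=u_xu_y\,\eta''(u)+u_{xy}\,\eta'(u).\tag{10}$$
We derive, on some interval, one scalar homogeneous linear differential equation of order at most three that every component of $\gamma'$ satisfies. Its coefficients will be continuous, with nonzero leading coefficient. The values of $\gamma'$ then span at most three dimensions on that interval, a contradiction.

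If $u_y\equiv0$ on the open set, (10) along a vertical segment is such an equation. Otherwise, shrink the set so that $u_y\ne0$, and divide by $u_xu_y$:
$$\eta''(u)+A\,\eta'(u)=B\,\gamma''(s)+C\,\gamma'(s).$$
Here $A,B,C$ are scalar $C^2$ functions of $(s,u)$, and $B\ne0$. Differentiating in $s$ at fixed $u$ gives
$$A_s\,\eta'(u)=B\gamma'''+(B_s+C)\gamma''+C_s\gamma'.$$
If $A_s\equiv0$, this is the required equation along a segment with $u$ constant. Otherwise, shrink the set so that $A_s\neq0$, divide by $A_s$, and differentiate in $s$ once more. The result has order three in $\gamma'$ and leading coefficient $B/A_s\ne0$.

So $\Delta=0$ wherever $s_x\neq0$. Where $s_x=0$, we have $\Delta=u_xs_y>0$. Therefore $\{s_x\ne0\}=\{\Delta=0\}$ is open and closed. It remains to exclude that it is the whole plane.

Suppose it is, and pass to the square coordinates of Appendix C.1, where $s_y=u_x$. Each level set of $s$ is a graph over all $x\in(0,1)$, and $u$ is constant along it because $\Delta=0$. So $u=\theta(s)$ for a $C^1$ function $\theta$, and $s_y=\theta'(s)s_x$. Thus $\theta'$ never vanishes, and each level set is a straight segment of slope $-1/\theta'(s)$.

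Each such segment is also a level set of $u$, hence a graph over all $y\in(0,1)$. It must therefore be a diagonal of the square. But there are infinitely many level sets and only two diagonals. ∎

### C.3 Proof of Theorems 1 and 2

Normalize both models, and number the variables in a true causal order. We prove $\widehat{\mathbf g}=\mathbf g$ by induction on $d$. Undoing the normalizations then gives Definition 1.

Let $j$ be the last node in a causal order of the alternative model. Put $u=\hat g_j$ and $\eta=\hat\gamma_j$. No other $\hat g_i$ depends on $x_j$.

**The stationary points of $\eta$ (for Theorem 1 only).** By (2), the vector of observed log-density ratios is
$$\rho=\sum_i\gamma_i(g_i)=\sum_i\hat\gamma_i(\hat g_i).$$
Both Jacobians are invertible. So $D\rho(\mathbf x)=0$ if and only if every $g_i(\mathbf x)$ is stationary, and also if and only if every $\hat g_i(\mathbf x)$ is stationary. Such a point exists by Assumption 2, so every $\hat\gamma_i$ has a stationary point. Consequently, each stationary point $u_0$ of $\eta$ equals $u(\mathbf x^*)$ for some $\mathbf x^*$ with $D\rho(\mathbf x^*)=0$.

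At $\mathbf x^*$, put $A=J_{\mathbf g}$, $B=J_{\widehat{\mathbf g}}$, $w_i=\gamma_i''(g_i)$ and $\hat w_i=\hat\gamma_i''(\hat g_i)$. Since all $\gamma_i'(g_i)$ vanish there,
$$\rho(\mathbf x^*+\xi)-\rho(\mathbf x^*)=\tfrac12\sum_iw_i(A\xi)_i^2+o(|\xi|^2).$$
This uses only one derivative of $\mathbf g$. The same expansion holds for the alternative model, so polarization gives
$$\sum_iw_i(A\xi)_i(A\zeta)_i=\sum_i\hat w_i(B\xi)_i(B\zeta)_i\qquad\text{for all }\xi,\zeta\in\mathbb R^d.$$
Take $\xi=\mathbf e_j$ and $\zeta=A^{-1}\mathbf e_j$. Since $B\mathbf e_j=B_{jj}\mathbf e_j$, we obtain
$$A_{jj}\,w_j=B_{jj}(B\zeta)_j\,\eta''(u_0).$$
If $j\to n$ is a true edge, then $w_j\neq0$ by Assumption 3, so $\eta''(u_0)$ is a nonzero multiple of $w_j$. By Assumption 3 again, $\gamma_n$ and $\eta$ then satisfy the curvature hypothesis of Lemma 1.

**Removing the variables after $j$.** Let $p^e_{\le n}$ be the density of $(X_1,\dots,X_n)$ in environment $e$. We prove the following statement for $n=d,d-1,\dots,j$.

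> $(\mathrm H_n)$ The function $u$ depends only on $x_1,\dots,x_n$. For every $e$, we have $p^e_{\le n}=q^e\exp(\eta^e(u))\,\partial_ju$, where $q^e$ is positive, continuous and independent of $x_j$.

$(\mathrm H_d)$ is (2) for the alternative model. Assume $(\mathrm H_n)$ with $n>j$. Write $x=x_j$ and $y=x_n$, and let $z\in\mathbb R^{n-2}$ collect the other variables. For each $z$, comparing (2) with $(\mathrm H_n)$ gives a reversible pair with
$$s=g_n,\quad\gamma=\gamma_n,\quad a=p^0_{\le n-1},\quad b=q^0,\quad\alpha=\sum_{i<n}\gamma_i(g_i),\quad\beta=\big(\log(q^e/q^0)\big)_{e=1}^k.$$
The curve $\beta$ is $C^1$ by (4). Since $p^0_{\le n-1}$ is a probability density, the pair is integrable for almost every $z$.

Let $Z$ be the set of $z$ whose pair is trivial. It is closed, and we claim that $Z=\mathbb R^{n-2}$. This is immediate if $j\to n$ is not an edge, so suppose that it is.

- For Theorem 2, Lemma 2 shows that $Z$ is dense, which proves the claim.
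- For Theorem 1, let $Z'$ be the set of $z$ whose pair has a crossing. It is nonempty, because of $\mathbf x^*$. At a crossing, $\partial(s,u)/\partial(x,y)$ is invertible by part 1 of Lemma 1, so $Z'$ is open by the implicit function theorem. By part 2, almost every point of $Z'$ lies in the closed set $Z$, so $Z'\subset Z$. Conversely, a trivial pair has a crossing: choose $y$ to make $s$ stationary, and then $x$ to make $u$ stationary. So $Z=Z'$ is nonempty, open and closed, which proves the claim.

Hence $\partial_jg_n\equiv0$. By (3), $u_x$ is now $a(x)$ times a function of $y$. Since $u(\cdot,y)$ increases from $0$ to $1$, we get $u=\int_{-\infty}^xa\big/\int_{\mathbb R}a$, which does not depend on $y$. Divide the identity in $(\mathrm H_n)$ by $\exp(\gamma_n^e(g_n))\,\partial_ng_n$, which does not depend on $x_j$, and set $x_n=0$. This gives $(\mathrm H_{n-1})$.

**Conclusion.** We have shown that $j$ has no children in $\mathcal G$. For $e=0$, $(\mathrm H_j)$ reads $p^0_{\le j-1}\,\partial_jg_j=q^0\,\partial_ju$, with $p^0_{\le0}:=1$. Integrating over $x_j$ gives $q^0=p^0_{\le j-1}$, and then $\hat g_j=u=g_j$.

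This settles $d=1$. For $d>1$, delete the common sink $j$ from both models. The remaining models agree in every environment and satisfy the same assumptions, so the induction hypothesis applies. ∎

### C.4 Proof of Proposition 1

Use normalized sources, and put $H(s_i,s_j)=T_i(s_i)+T_j(s_j)$. This function has a nondegenerate local minimum at $(t_i,t_j)$. Choose a smooth function $\chi$ that equals one near the minimum value and vanishes above a slightly larger value. Near the minimum, consider the vector field
$$\chi(H)\,\big(T_j'(s_j),\,-T_i'(s_i)\big),$$
and extend it by zero. It is smooth, compactly supported, divergence-free and tangent to the level sets of $H$. Its time-$\varepsilon$ map $h=(h_1,h_2)$ preserves area and preserves $\gamma_i(s_i)+\gamma_j(s_j)$. Hence $(\widehat S_i,\widehat S_j):=h(S_i,S_j)$ has the same law as $(S_i,S_j)$ in every environment.

Set $X_l:=S_l$ for $l\neq i,j$. The two systems
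$$X_i:=S_i,\quad X_j:=h_2(X_i,S_j)\qquad\text{and}\qquad X_j:=\widehat S_j,\quad X_i:=(h^{-1})_1(\widehat S_i,X_j)$$
define the same random vector. For small $\varepsilon$, both $\partial_2h_2$ and $\partial_1(h^{-1})_1$ are positive everywhere. Since $h$ is the identity outside a compact set, both systems are invertible SCMs.

The map $h$ fixes $(t_i,t_j)$, and its Jacobian there is
$$\exp\left(\varepsilon\begin{pmatrix}0&T_j''(t_j)\\-T_i''(t_i)&0\end{pmatrix}\right).$$
For small $\varepsilon>0$, this matrix and its inverse have nonzero off-diagonal entries. So each model has the stated edge and is faithful at that point. Coordinatewise diffeomorphisms from $(0,1)$ to $\mathbb R$ return both models to $\mathbb R^d$. ∎

### C.5 Proof of Proposition 2

For $\lambda,c_1,c_2>0$, let $S_1$ and $S_2$ be independent and positive, with densities proportional to $x^{\lambda-1}e^{-c_1x}$ and $s^{-\lambda-1}e^{-c_1s-c_2/s}$. Define
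$$X_1:=S_1,\qquad X_2:=\frac1{S_2}-\frac1{S_2+X_1},\qquad U:=X_1+S_2.$$
The substitution $u=x+s$, $y=1/s-1/u$ is a diffeomorphism of $(0,\infty)^2$. It satisfies $x/s=uy$ and $dx\,ds=s^2\,du\,dy$. So the density of $(X_2,U)$ is proportional to
$$y^{\lambda-1}e^{-c_2y}\cdot u^{\lambda-1}e^{-c_1u-c_2/u}.$$
Thus $X_2$ and $U$ are independent for all parameter values, which is the Matsumoto–Yor property. Moreover,
$$X_1=\frac{X_2U^2}{1+X_2U}.$$
Neither mechanism depends on the parameters, and each is a diffeomorphism of $(0,\infty)$ in its noise argument. Taking logarithms of all variables gives two smooth models on $\mathbb R^2$ with opposite edges and the same distributions.

Use four environments with affinely independent parameters $(\lambda,c_1,c_2)$. In the variable $t=\log s$, the vector $\gamma_2'(t)$ is an invertible linear image of $(1,e^t,e^{-t})$. It spans three dimensions on every interval, which proves the first claim. It never vanishes, so Assumption 3 holds vacuously, which proves the second. ∎
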